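\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of Higher Order Approximation Rates\\ for ReLU CNNs in Korobov Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Zhang showed that deep ReLU convolutional neural networks (CNNs) approximate Korobov functions of mixed smoothness $m+1$ in $L_p$ with order $m+1$ in the depth, up to logarithms. We give a short, self-contained proof for all $m\geq1$ and $1\leq p\leq\infty$. Interpolating the kernel of Taylor's formula reduces the target function to a sum of translates of one truncated power. The networks approximating these translates differ only in their biases, so a CNN can evaluate all of them at once with short filters. The argument also removes a logarithmic factor from the depth.
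\end{abstract}

\section{Introduction}
Approximation rates of neural networks on Sobolev and H\"older classes deteriorate as the dimension grows \cite{Yarotsky2017,Siegel2023}. For functions with mixed derivatives, sparse grids \cite{Smolyak1963,BungartzGriebel2004} confine the effect of the dimension to constants and logarithms. This has been used for fully connected networks in \cite{MontanelliDu2019,Suzuki2019,YangLu2024,LiZhangSuper}.

For convolutional neural networks (CNNs) with one-dimensional filters, Zhou \cite{Zhou2020a} proved universality, and Mao and Zhou \cite{MaoZhou2022} obtained rates for Korobov functions of order two. Li and Zhang \cite{LiZhang} reached every order $m+1$. Their proof starts from the higher order hierarchical basis and its estimates in \cite{BungartzGriebel2004}. It factors each basis function into ReLUs, establishes the non-negativity of an approximate product, and builds explicit CNNs for squaring, deleting zeros and multiplying blocks. A second route is due to Yang and Fan \cite{YangFan2026}. They prove a super-approximation theorem for fully connected networks on mixed Besov spaces, extending the multiscale method of \cite{Siegel2023}, and transfer it to CNNs. This gives the better order $2m+2$, up to logarithms. The purpose of this paper is to prove the theorem of Li and Zhang without the machinery of either route.

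We work in the setting of \cite{LiZhang}. Let $\sigma(x)=\max(x,0)$, applied to vectors entry by entry. The convolution of $\bm w=(w_0,\ldots,w_q)$ and $\bm y=(y_0,\ldots,y_{n-1})$ is
\[
(\bm w*\bm y)_\nu=\sum_{k}w_{\nu-k}\,y_k,\qquad 0\leq \nu<n+q,
\]
where entries with indices out of range are zero.

\begin{definition}
Fix an integer $s\geq2$. A \emph{CNN layer} is a map $\bm y\mapsto\sigma(\bm w*\bm y+\bm b)$ from $\mathbb R^n$ to $\mathbb R^{n+s}$, with $\bm w\in\mathbb R^{s+1}$ and $\bm b\in\mathbb R^{n+s}$. The class $\mathcal H_L^{s,d}$ consists of the functions $\bm c\cdot h_L$, where $h_L:\mathbb R^d\to\mathbb R^{d+Ls}$ is a composition of $L$ such layers and $\bm c\in\mathbb R^{d+Ls}$.
\end{definition}

\begin{definition}[Korobov space]
Let $\Omega=[0,1]^d$. A function $f$ belongs to $K_p^{m+1}(\Omega)$ if it vanishes on $\partial\Omega$ and its weak derivatives satisfy
\[
\|f\|_{m+1,p}:=\max_{\bm\alpha\in\{0,\ldots,m+1\}^d}\|D^{\bm\alpha}f\|_{L_p(\Omega)}<\infty .
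\]
\end{definition}

Write $\bm m+\bm 1=(m+1,\ldots,m+1)$ and $E_L(f)=\inf_{f_L\in\mathcal H_L^{s,d}}\|f-f_L\|_{L_p(\Omega)}$.

\begin{theorem}\label{thm:main}
Let $m,d\geq1$, $s\geq2$, $1\leq p\leq\infty$ and $f\in K_p^{m+1}(\Omega)$. For every $L\geq2$,
\begin{equation}\label{eq:norm}
E_L(f)\leq C_{m,d}\,\|f\|_{m+1,p}\,L^{-m-1}(\log_2L)^{(m+2)(d-1)}.
\end{equation}
Consequently, if $D^{\bm m+\bm 1}f\neq0$, then for all sufficiently large $N$ the depth $L=\lfloor N\log_2N\rfloor$ satisfies
\begin{equation}\label{eq:seminorm}
E_L(f)\leq C_{m,d}\,\|D^{\bm m+\bm 1}f\|_{L_p(\Omega)}\,N^{-m-1}(\log_2N)^{(m+2)(d-1)}.
\end{equation}
\end{theorem}

Estimate \eqref{eq:seminorm} is \cite[Theorem 1.3]{LiZhang}, where the depth is allowed to be $C_sd^4m^3N\log_2N$.

\begin{remark}\label{rem:seminorm}
The condition $D^{\bm m+\bm 1}f\neq0$ is not stated in \cite{LiZhang}, but it is needed. The appendix shows that $E_L(f)>0$ for every $L$ and every nonzero $f\in K_p^{m+1}(\Omega)$. Hence \eqref{eq:seminorm} fails at every depth when $f\neq0$ and $D^{\bm m+\bm 1}f=0$, for instance when $f=\prod_jx_j(1-x_j)$ and $m\geq2$. Theorem~\ref{thm:main} thus gives the statement of \cite{LiZhang} for every nonzero function for which it is true. The appendix also shows that the threshold for $N$ must depend on $f$ when $m\geq2$, and need not when $m=1$.
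\end{remark}

The proof rests on two observations. First, no hierarchical basis is needed. Taylor's formula writes $f$ as an integral of translates of one truncated power, and interpolating the kernel turns this integral into a short sum. Second, the networks approximating the terms of the sum all have the same weights. If the neurons of each network are stored close together, a single short filter advances every network by one layer. In \cite{LiZhang} the data are grouped by the stage of the computation instead, so each step needs a filter whose length is proportional to the number of terms.

Section~\ref{sec:prelim} constructs the sum of translates and recalls how long filters are realized. Section~\ref{sec:powers} implements such sums by CNNs. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} contains closing comments. Citations in these sections record where ideas come from; the proofs use only textbook analysis.

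\section{Preliminaries and notation}\label{sec:prelim}
We use the following conventions.
\begin{itemize}
\item We set $r=m+1$ and $Q=[-1,1]^d$.
\item The letter $C$ denotes positive constants that depend only on $m$ and $d$.
\item For $\bm l\in\mathbb N^d=\{0,1,\ldots\}^d$, let $|\bm l|=l_1+\cdots+l_d$.
\item The \emph{truncated power} is $\psi(\bm x)=\prod_{j=1}^d\sigma(x_j)^m$.
\end{itemize}

\subsection{Kernel Interpolation on Sparse Grids}
We first remove the boundary terms from Taylor's formula by the classical reflection method \cite{Hestenes1941}.

\begin{lemma}\label{lem:taylor}
For $f\in K_p^r(\Omega)$ there is a function $g$ with $\|g\|_{L_p(Q)}\leq C\|f\|_{r,p}$ such that
\[
f(\bm x)=\int_Q\psi(\bm x-\bm t)\,g(\bm t)\,\mathrm d\bm t\qquad\text{for almost every }\bm x\in\Omega .
\]
\end{lemma}
\begin{proof}
Let $\gamma_1,\ldots,\gamma_r$ solve the Vandermonde system $\sum_k\gamma_k(-1/k)^a=1$, $0\leq a\leq m$. Fix a smooth function $\chi$ that equals $0$ near $-1$ and $1$ near $0$. Extend $u\in W_p^r(0,1)$ to a function $\tilde u$ on $[-1,1]$ by
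\[
\tilde u(t)=\chi(t)\sum_{k=1}^r\gamma_k\,u(-t/k),\qquad -1\leq t<0 .
\]
The derivatives of order at most $m$ match at $0$, so $\tilde u\in W_p^r(-1,1)$. Taylor's formula at $-1$, followed by Leibniz' rule, gives
\[
u(x)=\int_{-1}^1\sigma(x-t)^m\,\frac{\tilde u^{(r)}(t)}{m!}\,\mathrm dt
=\sum_{a=0}^r\int_{-1}^1\sigma(x-t)^m\,(B_au^{(a)})(t)\,\mathrm dt,\qquad x\in[0,1].
\]
Here the $B_a:L_p(0,1)\to L_p(-1,1)$ are fixed linear operators of norm at most $C$, built from dilations and multiplications by bounded functions. Apply this identity to $f$ in the variable $x_1$, then to each $\partial_1^af$ in the variable $x_2$, and so on. At each step almost every section lies in $W_p^r(0,1)$. By Fubini's theorem, the lemma holds with
$g=\sum_{\bm\alpha\in\{0,\ldots,r\}^d}(B_{\alpha_1}\otimes\cdots\otimes B_{\alpha_d})D^{\bm\alpha}f$.
\end{proof}

Next we discretize the integral by Smolyak's construction \cite{Smolyak1963}. D\~ung and Micchelli \cite{DungMicchelli2013} proved a periodic analogue of the following lemma for $1<p<\infty$, using Fourier multipliers. We interpolate the kernel instead, as in the degenerate kernel method for integral equations \cite{Kress}. One pointwise bound then covers all $p$.

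\begin{lemma}\label{lem:translates}
Let $f\in K_p^r(\Omega)$ and $n\geq1$. There are $M\leq C2^nn^{d-1}$ points $\bm\xi_i\in Q$, not necessarily distinct, and coefficients $|c_i|\leq C\|f\|_{r,p}$ such that
\[
\Big\|f-\sum_{i=0}^{M-1}c_i\,\psi(\cdot-\bm\xi_i)\Big\|_{L_p(\Omega)}\leq C\,\|f\|_{r,p}\,2^{-rn}n^{d-1}.
\]
\end{lemma}
\begin{proof}
For $l\geq0$, cut $[-1,1]$ into $2^l$ equal cells and let $X_l$ be the uniform grid of $m2^l+1$ points, so that each closed cell contains $m+1$ nodes. For $x\in[0,1]$, let $\kappa_l(x,\cdot)$ be the piecewise Lagrange interpolant of degree $m$ of the function $t\mapsto\sigma(x-t)^m$. Put $\delta_0=\kappa_0$ and $\delta_l=\kappa_l-\kappa_{l-1}$. Since the grids are nested,
\begin{equation}\label{eq:span}
\delta_l(x,t)=\sum_{\xi\in X_l}\lambda_{l,\xi}(t)\,\sigma(x-\xi)^m\qquad\text{with }|\lambda_{l,\xi}(t)|\leq C .
\end{equation}
On a cell that does not contain $x$, the interpolated function is a polynomial of degree at most $m$, and the interpolation is exact. On a cell that contains $x$, the function and its interpolant are both bounded by $C2^{-ml}$. Therefore $\sigma(x-t)^m=\sum_{l\geq0}\delta_l(x,t)$, and
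\begin{equation}\label{eq:kernel}
|\delta_l(x,t)|\leq C\,2^{-ml}\,\mathbf 1_{\{|x-t|\leq2^{2-l}\}} .
\end{equation}
Multiplying $d$ of these absolutely and uniformly convergent series, we obtain from Lemma~\ref{lem:taylor}
\[
f=\sum_{\bm l\in\mathbb N^d}f_{\bm l},\qquad
f_{\bm l}(\bm x)=\int_Q\prod_{j=1}^d\delta_{l_j}(x_j,t_j)\,g(\bm t)\,\mathrm d\bm t .
\]
By \eqref{eq:span}, $f_{\bm l}$ is a combination of at most $C2^{|\bm l|}$ translates $\psi(\cdot-\bm\xi)$, $\bm\xi\in Q$, with coefficients bounded by $C\|g\|_{L_1(Q)}\leq C\|f\|_{r,p}$. The right side of \eqref{eq:kernel} is a function of $x-t$ with integral $C2^{-rl}$, so Young's convolution inequality gives $\|f_{\bm l}\|_{L_p(\Omega)}\leq C2^{-r|\bm l|}\|f\|_{r,p}$.

Keep the terms with $|\bm l|\leq n$. At most $(k+1)^{d-1}$ multi-indices have $|\bm l|=k$, and hence
\[
\sum_{|\bm l|\leq n}2^{|\bm l|}\leq C2^nn^{d-1},\qquad
\sum_{|\bm l|>n}2^{-r|\bm l|}\leq C2^{-rn}n^{d-1}.
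\]
These two sums bound the number of translates and the error.
\end{proof}

\subsection{Representing Long Filters by Deep CNNs}
The next lemma goes back to Zhou \cite{Zhou2020a}; see also \cite{MaoZhou2022}. We include its proof.

\begin{lemma}\label{lem:filter}
Let $Y\subset\mathbb R^n$ be bounded, $q\geq1$ and $\bm w\in\mathbb R^{q+1}$. Let real numbers $\beta_\nu$ be given for $\nu$ in a set $P\subset\{0,\ldots,n+qs-1\}$. Then some composition of $q$ CNN layers maps every $\bm y\in Y$ to the vector with entries $\sigma((\bm w*\bm y)_\nu+\beta_\nu)$ for $\nu\in P$ and zeros elsewhere.
\end{lemma}
\begin{proof}
The polynomial $\sum_kw_k\zeta^k$ is a product of $q$ real polynomials of degree at most $2\leq s$, some of which may be constant. Take their coefficient vectors as the $q$ filters. Choose the first $q-1$ biases, one after another, so large that all arguments of $\sigma$ are positive for $\bm y\in Y$. These layers are then affine on $Y$. The argument of the last $\sigma$ is therefore $\bm w*\bm y+\bm e+\bm b$, where $\bm e$ does not depend on $\bm y$ and $\bm b$ is the last bias. Set $b_\nu=\beta_\nu-e_\nu$ for $\nu\in P$, and take the other entries of $\bm b$ sufficiently negative.
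\end{proof}

\section{Approximating Truncated Powers by CNNs}\label{sec:powers}
By a \emph{network} of width $W\geq d$ and depth $J$ we mean a fully connected one, namely
\[
\phi(\bm x)=\bm v\cdot\bm z_J,\qquad \bm z_0=\bm x,\qquad
\bm z_\ell=\sigma(A_\ell\bm z_{\ell-1}+\bm b_\ell)\in\mathbb R^W\quad(1\leq\ell\leq J).
\]
Several networks \emph{differ only in their biases} if they have the same $A_1,\ldots,A_J$ and $\bm v$. We approximate multiples of $\psi$ by a form of Yarotsky's sawtooth construction \cite{Yarotsky2017}.

\begin{lemma}\label{lem:product}
For each integer $U\geq1$ there are networks $\phi_c$, $c\in[-1,1]$, of width $d+6$ and depth $1+mdU$, which differ only in their biases and satisfy
\[
|\phi_c(\bm x)-c\,\psi(\bm x)|\leq 2\cdot4^{md-U},\qquad\bm x\in[-1,2]^d .
\]
\end{lemma}
\begin{proof}
The map $\tau(z)=2|z|-1$ sends $[-1,1]$ to itself, and $z^2=|z|-\frac14+\frac14\tau(z)^2$. Given $u,v\in[-1,1]$, put $z_\pm=(u\pm v)/2$. Applying the identity $U$ times to each square in $uv=z_+^2-z_-^2$ shows that
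\begin{equation}\label{eq:times}
\widetilde\times(u,v):=\sum_{k=0}^{U-1}4^{-k}\big(|\tau^k(z_+)|-|\tau^k(z_-)|\big)
\quad\text{satisfies}\quad|\widetilde\times(u,v)-uv|\leq4^{-U},
\end{equation}
where $\tau^k$ is the $k$-th iterate of $\tau$.

Let $y_1,\ldots,y_{md}\in[0,\frac12]$ list the numbers $\sigma(x_j)/4$, each $m$ times. Define $P_0=c$ and $P_i=\widetilde\times(P_{i-1},y_i)$. By \eqref{eq:times} and induction, $|P_i|\leq1$ and $|P_i-cy_1\cdots y_i|\leq2\cdot4^{-U}$. Thus $\phi_c=4^{md}P_{md}$ has the stated accuracy.

The first layer computes the $d$ numbers $\sigma(x_j)$, and all later layers copy them. Each multiplication takes $U$ layers with six further neurons. For $k=0,\ldots,U-1$, these hold $\sigma(z)$ and $\sigma(-z)$ for three values of $z$: the iterates $\tau^k(z_+)$ and $\tau^k(z_-)$, and the sum of the first $k$ terms in \eqref{eq:times}. Both $z$ and $|z|$ are linear in $\sigma(z)$ and $\sigma(-z)$. So the next three values are affine in the current layer, and $\widetilde\times(u,v)$ is linear in the last one. The number $c$ enters only through the bias of the second layer.
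\end{proof}

A single network can be converted into a CNN by writing its matrices into long filters. This idea is due to Zhou \cite{Zhou2020a,Zhou2020b}, who used downsampling for deep networks, and it is also applied in \cite{YangFan2026}. The point of the next theorem is that $M$ networks with common weights need depth of order $M+J$ rather than $MJ$.

\begin{theorem}\label{thm:parallel}
If $M$ networks of width $W$ and depth $J$ differ only in their biases, then their sum agrees on $\Omega$ with a function in $\mathcal H_L^{s,d}$, where $L=2W^2(M+J-1)$.
\end{theorem}
\begin{proof}
Number the networks by $0\leq i<M$, and number all entries of vectors and matrices from $0$. Let $\theta_\ell=W$ for odd $\ell$ and $\theta_\ell=1$ for even $\ell$. To neuron $j$ in layer $\ell$ of network $i$ we assign the position
\[
\nu_\ell(i,j)=(2i+\ell)W^2+j\theta_\ell,\qquad 0\leq j<W .
\]
For fixed $\ell$ these positions are distinct and smaller than $L_\ell:=2W^2(M+\ell-1)$. We show by induction on $\ell$ that $L_\ell$ CNN layers can place the values of all these neurons at their positions, with zeros elsewhere.

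Let $\ell=1$. The numbers $\nu_1(i,j)$ are distinct positive multiples of $W$, so the indices $\nu_1(i,j)-k$ with $0\leq k<d\leq W$ are distinct and lie in $[0,L_1]$. Define a filter by $w_{\nu_1(i,j)-k}=(A_1)_{jk}$, with all other entries zero. Then $(\bm w*\bm x)_{\nu_1(i,j)}=(A_1\bm x)_j$. Lemma~\ref{lem:filter} with $q=L_1$ adds the bias of each network, applies $\sigma$, and clears all other positions.

Let $\ell\geq2$. One of $\theta_\ell,\theta_{\ell-1}$ is $1$ and the other is $W$. Hence the numbers $j\theta_\ell-k\theta_{\ell-1}$ with $0\leq j,k<W$ are distinct and lie in $(-W^2,W^2)$. Define $\bm w\in\mathbb R^{2W^2+1}$ by
\[
w_{W^2+j\theta_\ell-k\theta_{\ell-1}}=(A_\ell)_{jk},
\]
with all other entries zero. The difference
\[
\nu_\ell(i,j)-\nu_{\ell-1}(i',k)=2(i-i')W^2+\big(W^2+j\theta_\ell-k\theta_{\ell-1}\big)
\]
lies outside $[0,2W^2]$ unless $i=i'$. So convolution with $\bm w$ produces, at position $\nu_\ell(i,j)$, exactly the value $(A_\ell\bm z_{\ell-1})_j$ of network $i$. Lemma~\ref{lem:filter} with $q=2W^2$ completes the induction step.

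Finally, give position $\nu_J(i,j)$ the output coefficient $v_j$.
\end{proof}

\section{Approximation Error Bounds for CNNs}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The error $E_L(f)$ does not increase with $L$, because a layer with filter $(1,0,\ldots,0)$ and zero bias only appends zeros to a non-negative vector. By homogeneity, we may assume that $\|f\|_{r,p}$ equals a positive constant, depending only on $m$ and $d$, for which Lemma~\ref{lem:translates} gives $|c_i|\leq1$.

For $n\geq1$, take $c_i$ and $\bm\xi_i$ from Lemma~\ref{lem:translates}, take $U=rn$ in Lemma~\ref{lem:product}, and set
\[
F_n(\bm x)=\sum_{i=0}^{M-1}\phi_{c_i}(\bm x-\bm\xi_i).
\]
Since $\bm x-\bm\xi_i\in[-1,2]^d$ for $\bm x\in\Omega$, the two lemmas give
\begin{equation}\label{eq:Fn}
\|f-F_n\|_{L_p(\Omega)}\leq C2^{-rn}n^{d-1}+CM4^{-rn}\leq C2^{-rn}n^{d-1}.
\end{equation}
A translation changes only the first bias of a network. By Theorem~\ref{thm:parallel}, $F_n$ therefore agrees on $\Omega$ with a CNN of depth
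\[
2(d+6)^2(M+mdrn)\leq C_12^nn^{d-1},\qquad C_1=C_1(m,d)\geq1 .
\]
Given $L\geq2C_1$, let $n$ be the largest integer with $C_12^nn^{d-1}\leq L$. Then $n\leq\log_2L$, and maximality gives $2^{-n}\leq CL^{-1}(\log_2L)^{d-1}$. Inserting these bounds into \eqref{eq:Fn} proves \eqref{eq:norm}. For $2\leq L<2C_1$ the zero function suffices.

Now let $N\geq2$ and $L=\lfloor N\log_2N\rfloor$. Then $L\geq\frac12N\log_2N$ and $\log_2L\leq2\log_2N$, so \eqref{eq:norm} yields
\begin{equation}\label{eq:gain}
E_L(f)\leq C\,\frac{\|f\|_{r,p}}{(\log_2N)^{r}}\,N^{-m-1}(\log_2N)^{(m+2)(d-1)}.
\end{equation}
This implies \eqref{eq:seminorm} as soon as $(\log_2N)^r\geq\|f\|_{r,p}/\|D^{\bm m+\bm 1}f\|_{L_p(\Omega)}$.
\end{proof}

\begin{remark}\label{rem:double}
Regrouping the same sum $F_n$ recovers, for Korobov functions, the doubled order of Yang and Fan \cite{YangFan2026}:
\begin{equation}\label{eq:double}
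E_L(f)\leq C\,\|f\|_{m+1,p}\,L^{-2m-2}(\log_2L)^{(m+2)d-1},\qquad L\geq2 .
\end{equation}
Indeed, let $J=1+mdrn$ and $k=\lceil\sqrt{M/J}\,\rceil$. Split the terms of $F_n$ into $\lceil M/k\rceil$ groups of $k$, filling the last group with copies of $\phi_0\equiv0$. On $\Omega$, the sum of one group is a network of width $2d+8$ and depth $kJ$. As usual \cite{DeVoreHaninPetrova2021}, one runs the $k$ networks in succession, with $d$ extra neurons carrying $\bm x$ and two carrying the running sum. The networks of different groups differ only in their biases. Theorem~\ref{thm:parallel} thus realizes $F_n$ with depth at most
\[
C\big(\lceil M/k\rceil+kJ\big)\leq C\big(\sqrt{MJ}+J\big)\leq C_2(2^nn^d)^{1/2},\qquad C_2=C_2(m,d)\geq1 .
\]
For $L\geq2C_2$, the largest $n$ for which the last expression is at most $L$ satisfies $n\leq2\log_2L$ and $2^{-n}\leq CL^{-2}(\log_2L)^d$. Then \eqref{eq:Fn} gives \eqref{eq:double}. For smaller $L$ the zero function again suffices.
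\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}
The theorem of Li and Zhang follows from Taylor's formula, the kernel bound \eqref{eq:kernel}, the product formula \eqref{eq:times} and the weight sharing in Theorem~\ref{thm:parallel}. The boundary condition on $f$ was never used, so \eqref{eq:norm} and \eqref{eq:double} hold on the whole Sobolev space of mixed smoothness $m+1$. The doubled order in Remark~\ref{rem:double} needs no bit extraction: it comes from the roughly $L^2$ free bias entries of a CNN of depth $L$. We do not claim that this order is optimal, and we have not estimated the size of the parameters produced by Lemma~\ref{lem:filter}.

\section*{Appendix}
\subsection*{Proof of the assertions in Remark~\ref{rem:seminorm}}
These assertions concern only the formulation of Theorem~\ref{thm:main} and are not used in its proof.

\medskip\noindent\emph{If $E_L(f)=0$, then $f=0$.}
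Take a sequence in $\mathcal H_L^{s,d}$ that converges to $f$ in $L_1(\Omega)$. A subsequence converges in $L_1(0,1)$ on almost every segment parallel to the $x_1$-axis. On almost every such segment, the restriction $u$ of $f$ lies in $W_1^2(0,1)\subset C^1[0,1]$ and vanishes at both ends. Fix a segment with these properties. The restricted CNNs are piecewise affine, with a number of breakpoints bounded in terms of $L,s,d$. Along a further subsequence the breakpoints converge, and $u$ is affine between consecutive limit points. Being $C^1$, the function $u$ is affine on $[0,1]$, and so $u=0$. Hence $f=0$.

\medskip\noindent\emph{For $m\geq2$ the threshold depends on $f$.}
Let $f_0=\prod_jx_j(1-x_j)$ and $f_1=\prod_jx_j^m(1-x_j)$, so that $D^{\bm m+\bm 1}f_0=0$ and $D^{\bm m+\bm 1}f_1\neq0$. Suppose that \eqref{eq:seminorm} held for all $f_0+\varepsilon f_1$, $\varepsilon>0$, with one value of $N$ and depths at most some $L^*$. Then $E_{L^*}(f_0)=O(\varepsilon)$ as $\varepsilon\to0$, which contradicts the first assertion.

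\medskip\noindent\emph{For $m=1$ every $N\geq2$ is admissible.}
If $u\in W_p^2(0,1)$ vanishes at both ends, then $u(x)=\int_0^1G(x,t)u''(t)\,\mathrm dt$, where $G(x,t)=\sigma(x-t)-x(1-t)$ satisfies $|G|\leq1$ and $|\partial_xG|\leq1$. Apply this to $f$ in the variable $x_j$ and differentiate. It follows that $\|D^{\bm\alpha}f\|_{L_p(\Omega)}$ does not decrease when $\alpha_j$ is raised to $2$. Thus $\|f\|_{2,p}=\|D^{(2,\ldots,2)}f\|_{L_p(\Omega)}$, and \eqref{eq:gain} gives \eqref{eq:seminorm} for all $N\geq2$. \qed

\end{document}
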